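# The Price of Locality in Optimal Design for the Multinomial Logit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A G-optimal design for the multinomial logit (MNL) model has G-value $d$, the feature dimension, but it depends on the unknown parameter. Existing methods obtain such a design after a warm-up whose length is exponential in the parameter norm $B$. We ask how good a design can be after only $n$ observed choices. Without an outside option, and for budgets between polynomial and exponential, the minimax G-value is
$$d+(2+o(1))\,\frac{B}{\log n}.$$
The upper bound combines an approximate sorting of the items with a lifted design that is insensitive to large utility gaps. As an application, we learn the choice probabilities of all assortments to total variation error $\epsilon$ in polynomial time. This takes $d/\epsilon^2+B/\epsilon$ samples up to logarithmic factors, and both terms are necessary. With an outside option, one exponential term becomes unavoidable. We confine it to an additive cost, which improves the known guarantee for best assortment identification.

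## 1 Introduction

We study how much data must be collected before an efficient experiment can be designed for an MNL model with linear utilities. An experiment offers at most $K$ of $N$ items and records one choice. Lee and Oh (2026) recently developed G-optimal design over this combinatorial space. Their designs are *locally* optimal: they are computed at a nominal parameter, which has to be close to the truth.

That parameter is expensive to find. In their bandit application, it comes from a warm-up of about $d^2\log(N/\delta)/\kappa$ rounds, where $\delta$ is the failure probability and the inverse curvature $1/\kappa$ can be as large as $K^2e^{3B}$. Any warm-up that locates every utility has an exponential cost. Even with two items, measuring a utility gap of $B$ takes $e^{\Omega(B)}$ choices.

However, a good design may need less than a good parameter. We show that only about $2B/\log n$ utility gaps are out of reach after $n$ samples. A design can hedge against each of them at the cost of one extra dimension, and no method can hedge more cheaply.

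The paper makes three contributions.

- **A sharp law for the warm-up.** For every $\gamma>0$, a warm-up of length $\mathrm{poly}\cdot e^{\gamma}$ gives a design with G-value at most $(1+\epsilon)(d+2B/\gamma)$ at the true parameter (Theorem 3.4). A lower bound matches this, including the constant $2$ (Theorem 3.5 and Corollary 3.6).
- **Learning all choice probabilities.** Up to logarithmic factors, the sample complexity is $d/\epsilon^2+B/\epsilon$ for every $K\ge2$ (Theorems 4.1 and 4.2).
- **Best assortment identification.** With an outside option, we remove $\kappa$ from every term that is polynomial in the inverse revenue gap, using a polynomial-time algorithm (Corollary 4.3).

## 2 Related Work

**Locally optimal design.** Local optimality goes back to Chernoff (1953), and sequential designs can attain it asymptotically (Chaudhuri and Mykland, 1993). Finite-sample methods for logistic, preference and MNL models use a warm-up governed by the worst-case curvature (Jun et al., 2021; Zhao and Jun, 2026; Lee and Oh, 2026). We know of no earlier bound on the best G-value attainable with a given warm-up budget.

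**Avoiding exponential dependence.** Chen et al. (2025) find a near-optimal policy from pairwise preferences at a cost polynomial in the reward range. They do not estimate the rest of the model. For larger assortments, Lee, Yi and Oh (2025) keep $1/\kappa$ in a lower-order term.

The closest work to Section 4 is Chierichetti et al. (2026). They learn a featureless MNL model on all assortments with $\Theta(N\log N/\epsilon^2)$ queries. We take from them the idea of ordered groups of similar items, with weight ratios estimated only as precisely as needed. Their method queries every item. Ours must place most items without offering them.

**Tools.** Our sorting procedure follows the sample-and-infer scheme of Kane et al. (2017), with the determinant argument of Abbasi-Yadkori et al. (2011). Our measurements use the classical exponential race behind the Gumbel trick (see Balog et al., 2017). Offering unattractive items in groups follows Yang (2021). Using separate data for selection and estimation follows Lee and Oh (2026).

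## 3 Optimal Design after a Short Warm-Up

### 3.1 Notations

Throughout, $N,K\ge2$, $B\ge1$, $\epsilon\in(0,1/2]$, $\delta\in(0,1/3]$ and $L:=\log(N/\delta)$. The letter $C$ denotes a sufficiently large absolute constant, and $\lesssim$, $\asymp$ hide absolute constants. The notation $\tilde O$ hides powers of $\log(dKB/\epsilon)$ only.

Put $\bar L:=C\log(NKB/(\epsilon\delta))=\tilde O(L)$. A statement holds *w.h.p.* if, given the past, it fails with probability at most $e^{-\bar L}$. Each algorithm relies on $\mathrm{poly}(NKB/(\epsilon\delta))$ such statements, so all of them hold together with probability at least $1-\delta$.

### 3.2 MNL Model and G-Value

Item $i\in[N]$ has a known feature $a_i\in\mathbb R^d$ with $\|a_i\|\le1$. The unknown parameter satisfies $\|\theta^\star\|\le B$, where $B$ is known. Write $u_i=a_i^\top\theta^\star$, $w_i=e^{u_i}$ and $W(A)=\sum_{i\in A}w_i$. Offering $S$ returns an outcome $i\in T$ with probability $p(i\mid S,\theta^\star)=w_i/W(T)$. There are two versions of the outcome set $T$.

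- In the **basic model**, $2\le|S|\le K$ and $T=S$. We set $\omega:=1$.
- In the **outside-option model**, $|S|\le K$ and $T=S\cup\{0\}$, with $a_0=0$. We set $\omega:=1+\max_{i\in[N]} 1/w_i$.

To offer a set of outcomes means to offer its items. Without loss of generality, the feature differences between outcomes span $\mathbb R^d$. Like Lee and Oh (2026), we study design in the basic model and add the outside option in the application.

The Fisher information $I(S)$ is the covariance matrix of the chosen feature. For $x_i=a_i^\top v$,
$$v^\top I(S)v=\frac1{W(S)^2}\sum_{\{i,j\}\subseteq S}w_iw_j(x_i-x_j)^2. \tag{1}$$
A design $\pi$ is a distribution over assortments. Its **G-value** is
$$g_{\theta^\star}(\pi)=\max_S\operatorname{tr}\big(M(\pi)^{-1}I(S)\big),\qquad M(\pi)=\mathbb E_{S\sim\pi}I(S),$$
and is infinite if $M(\pi)$ is singular.

We use the matrix Kiefer–Wolfowitz theorem (Kiefer and Wolfowitz, 1960; Mukherjee et al., 2024, Theorem 1). If the ranges of finitely many positive semidefinite matrices $J(S)$ span $\mathbb R^q$, then
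$$\min_\pi\max_S\operatorname{tr}\big((\mathbb E_\pi J)^{-1}J(S)\big)=q. \tag{2}$$
Thus a designer who knows $\theta^\star$ achieves exactly $d$.

### 3.3 Estimation by Exponential Races

A **race** takes disjoint sets of outcomes $A_1,\dots,A_t$ that can be offered together, and quotas $r_1,\dots,r_t\ge\bar L$. We offer their union repeatedly, and draw an artificial $\mathrm{Exp}(1)$ waiting time before each offer. We stop once every $A_s$ has been chosen $r_s$ times. Let $-Y_s$ be the average logarithm of the first $r_s$ inter-arrival times of $A_s$. We use $Y_s-Y_{s'}$ to measure $\log(W(A_s)/W(A_{s'}))$.

Call a noise vector $\xi$ **$(\nu,r)$-regular** if $\log\mathbb E e^{x^\top\xi}\le3\nu\|x\|^2/r$ whenever $\|x\|\le r/2$.

**Lemma 3.1 (Races).**

1. A sum of at most $\nu/2$ measurements from separate two-set races with quotas $r$ has $(\nu,r)$-regular noise.
2. If at most $k$ items with quota $r$ are raced against outcome $0$ with quota $kr$, then $(Y_j-Y_0)_j$ has $(2,r)$-regular noise.
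3. W.h.p., a race uses at most $C\max_s r_s/p(A_s)$ offers, where $p(A_s)$ is the probability of choosing from $A_s$.

Concatenating independent $(\nu,r)$-regular vectors preserves regularity. This lets us estimate many linear forms while measuring only a few.

Let $(z_e)$ be a finite family with $\|z_e\|\le2$. Fix an accuracy $\alpha\in(0,1]$ and a threshold $\tau\in(0,1]$, with $\tau=1$ unless stated otherwise. For an index set $E$, put
$$V=\lambda\,\mathrm{Id}+\sum_{e\in E}z_ez_e^\top,\qquad\lambda=\alpha^2/(4B^2).$$
Starting from $E=\emptyset$, we add indices $e\notin E$ with $\|z_e\|_{V^{-1}}^2>\tau$, one at a time and in any order.

**Lemma 3.2 (Regression).**

1. At all times, $|E|\le C(d/\tau)\log(2B/(\alpha\tau))$.
2. Suppose we observe $Y_e=z_e^\top\theta^\star+\xi_e$ for $e\in E$. Assume that, given $E$, the noise is $(\nu,r)$-regular with $\nu\ge1$ and $r\ge C\nu\bar L/\alpha^2$. Then $\tilde\theta=V^{-1}\sum_{e\in E}z_eY_e$ satisfies $|z^\top(\tilde\theta-\theta^\star)|\le\alpha\|z\|_{V^{-1}}$ w.h.p., for each fixed $z$.
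3. Once no index can be added, $\|z_e\|_{V^{-1}}\le1$ for all $e$, and $\sum_{e\in G}\|z_e\|_{V^{-1}}^2\le d+\tau|G|$ for every index set $G$.

To **regress** a family means to grow $E$ until it stops, measure its members by fresh races with $r=\lceil C\nu\bar L/\alpha^2\rceil$, and report all values $z_e^\top\tilde\theta$. Both lemmas are proved in Appendix C.

### 3.4 Approximate Sorting

A **ladder** is a partition of the outcomes into levels $\mathcal L_1,\dots,\mathcal L_\Lambda$, with anchors $c_\ell\in\mathcal L_\ell$, such that
$$u_{c_\ell}-u_{c_{\ell+1}}\ge1,\qquad |u_i-u_{c_\ell}|\le3\quad(i\in\mathcal L_\ell). \tag{3}$$
Necessarily $\Lambda\le\min\{2B,N\}+1$.

To *compare* $i$ with an anchor $c$, we offer them until $C\bar L$ choices have fallen in $\{i,c\}$. We report *above* if the empirical log-odds of $i$ exceed $3/2$, *below* if they are less than $-3/2$, and *near* otherwise.

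> **Algorithm 1 (Ladder).** Start with one anchor, which is outcome $0$ if that outcome is present. Let $Q$ contain all other outcomes. Maintain $E$ and $V$ as in Lemma 3.2 with $\alpha=1/2$, and let $D$ be the bound on $|E|$ given there. While $Q\ne\emptyset$, run the following stage.
>
> 1. Repeat $m=8\lceil\min\{2B,N\}+D\rceil$ times. Draw $i\in Q$ uniformly. Unless $i$ is already an anchor, locate it among the anchors by binary search.
>    - If some anchor $c$ is reported near, end the search. Add $a_i-a_c$ to $E$ if $\|a_i-a_c\|_{V^{-1}}>1$.
>    - If no anchor is reported near, insert $i$ as a new anchor.
> 2. Race all pairs in $E$ afresh and compute $\tilde\theta$.
> 3. Assign each anchor to itself. Assign any other $i\in Q$ to an anchor $c$ with $\|a_i-a_c\|_{V^{-1}}\le1$ and $|(a_i-a_c)^\top\tilde\theta|\le5/2$, if one exists. Remove assigned outcomes from $Q$.

**Proposition 3.3 (Ladder).** In either model, Algorithm 1 returns a ladder using $\tilde O(\omega(d+B)L^2)$ samples, with probability at least $1-\delta$.

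The proof is in Appendix A.1.

### 3.5 Design via Cluster Lifting

We now work in the basic model. Fix a gap threshold $\gamma$ and put $\eta=\epsilon/100$.

**Step 1: Utilities within levels.** Build a ladder. Regress the family $\{a_i-a_{c_\ell}:i\in\mathcal L_\ell,\ \ell\le\Lambda\}$ with accuracy $\eta$.

**Step 2: Long and short gaps.** Offer each pair $\{c_\ell,c_{\ell+1}\}$ a total of $Ce^\gamma\bar L$ times. Call its gap *long* if the frequency of $c_{\ell+1}$ is at most $1/(1+e^{\gamma+7})$, and *short* otherwise. Measure each short gap by a race with quota $CB\bar L/\eta^2$.

Cutting the ladder at its long gaps gives clusters $\mathcal C_0,\dots,\mathcal C_k$ in decreasing order of utility. Summing the measurements gives an estimate $\hat u_i$ of each utility relative to the first anchor of its cluster. Let $\hat I$ and $\hat W$ be computed from these estimates.

**Step 3: Lifted design.** Let $\mathcal U$ be the span of the feature differences within clusters. If $\mathcal C_s$ is the first cluster that $S$ meets, write $S'=S\cap\mathcal C_s$ and $S''=S\cap\mathcal C_{s+1}$. On $\mathcal U\oplus\mathbb R^k$, define
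$$\hat J(S)=\hat I(S')\ \oplus\ \frac{\hat W(S'')}{\hat W(S')}\,e_{s+1}e_{s+1}^\top, \tag{4}$$
where the second block is zero if $s=k$. Each unmeasured gap thus receives its own coordinate. The ranges of these matrices span $\mathcal U\oplus\mathbb R^k$. By (2), we can return a design $\hat\pi$ with
$$\max_S\operatorname{tr}\big((\mathbb E_{\hat\pi}\hat J)^{-1}\hat J(S)\big)\le(1+\eta)(d+k).$$

### 3.6 G-Value Guarantees

**Theorem 3.4 (Upper bound).** Let $\gamma\ge2\log(200K(d+B)/\epsilon)$. With probability at least $1-\delta$, the procedure above uses
$$\tilde O\Big((d+B)L^2+\frac{(d+B^2e^\gamma)L}{\epsilon^2}\Big)$$
samples and returns a design with
$$g_{\theta^\star}(\hat\pi)\le(1+\epsilon)\Big(d+\frac{2B}{\gamma}\Big).$$

**Discussion of Theorem 3.4.** A design with G-value $(1+\epsilon)^2d$ costs $\mathrm{poly}(d,K,B,L,1/\epsilon)\cdot e^{2B/(\epsilon d)}$ samples. For fixed $\epsilon$, this is polynomial whenever $B=O(d\log d)$, although locating $\theta^\star$ can take $e^{\Omega(B)}$ samples. The warm-up offers only pairs, while the guarantee covers all assortments. The theorem concerns sample size: Step 3 is a combinatorial design problem, and we make no claim about its running time. The proof is in Appendix A.2.

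**Theorem 3.5 (Lower bound).** Let $n\ge1$, let $k\ge2$ be even, and suppose that
$$d\ge16\log k+2,\qquad (k+1)\big(\log(10n/\delta)+8\log(d+k)\big)\le2B.$$
There is a set of at most $d+k$ items with the following property for every $K\ge2$. If an adaptive procedure uses at most $n$ samples and achieves $g_{\theta^\star}(\hat\pi)\le G$ with probability at least $1-\delta$ for all $\|\theta^\star\|\le B$, then
$$G\ge d+(1-3\delta)k-16\log k-3.$$

Let $G_n$ be the best G-value that can be guaranteed with $n$ samples and confidence $1-\delta$, over all instances of the basic model with at most $N$ items.

**Corollary 3.6 (Price of locality).** Consider a sequence of problems with $d\ge16\log(2B)+2$ and $N\ge d+2B$. Suppose that $\delta\to0$, $\log(dKBL)=o(\log n)$ and $\log n=o(B)$. Then
$$G_n=d+(2+o(1))\frac B{\log n}.$$

Both results are proved in Appendix A.3.

## 4 Learning Choice Probabilities and the Best Assortment

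Call $\hat\theta$ **$\epsilon$-accurate** if $p(\cdot\mid S,\hat\theta)$ and $p(\cdot\mid S,\theta^\star)$ are within total variation distance $\epsilon$ for every feasible $S$. Large assortments create a difficulty here: many weak items may matter together even though each is rarely chosen. We therefore measure such items in blocks.

### 4.1 Algorithm

The algorithm covers both models. Put $\eta=\epsilon/(C_1\log(K/\epsilon))$ for a large constant $C_1$, and $H=\lceil6+\log(K/\eta)\rceil$.

**Step 1: Ladder and blocks.** Build a ladder and write $\bar w_m=w_{c_m}$. Let $\bar s_m$ be the largest $s\ge0$ with $2^{s+1}-1\le\min\{|\mathcal L_m|,K-1\}$. Choose disjoint blocks $G_{m,s}\subseteq\mathcal L_m$ of size $2^s$ for $0\le s\le\bar s_m$, with $G_{m,0}=\{c_m\}$.

In the outside-option model, let $o$ be the level anchored at $0$, and call the levels $m>o$ *light*. All other levels, in either model, are *heavy*.

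- For heavy $m$, set $b_m=c_m$ and $\underline s_m=0$.
- For light $m\le o+H$, set $b_m=0$. Race $c_m$ against $0$ to obtain $\hat w_m\in[\bar w_m/2,2\bar w_m]$. Let $\underline s_m$ be the largest $s\le\bar s_m$ with $2^s\hat w_m\le1$, and put $k_m=2^{\underline s_m}$. Here $\underline s_m\ge0$ because $\bar w_m\le1/e$.

**Step 2: Utilities within levels.** Regress the family $\{a_j-a_{b_m}:j\in\mathcal L_m,\ m\text{ heavy}\}$ with accuracy $\eta$. For each light $m\le o+H$, regress $\{a_j:j\in\mathcal L_m\}$ with
$$\tau=\min\Big\{1,\frac d{k_m}\Big\},\qquad\alpha=\min\Big\{1,\frac{\eta}{\hat w_m\sqrt{2k_m\min\{k_m,d\}}}\Big\}.$$
For these levels, measure the selected items $k_m$ at a time, as in Lemma 3.1(2). In both cases, let $\hat y_j$ be the resulting estimate of $u_j-u_{b_m}$.

**Step 3: Screening.** Consider each pair $(\ell,m)$ with $\ell$ heavy and $\ell<m\le\ell+H$. For each $s\in[\underline s_m,\bar s_m]$, offer $\{c_\ell\}\cup G_{m,s}$ a total of $C\bar L/\eta$ times. Let $\hat q_s$ be the smaller of the frequencies of $c_\ell$ and $G_{m,s}$. Let $\hat\mu_{\ell m}=\max_s\hat q_s$, attained at $s^*$. Call the pair *faint* if $\hat\mu_{\ell m}<\eta$.

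**Step 4: Utilities across levels.** For a pair that is not faint, consider the chain
$$\{c_\ell\},\ G_{m,s^*},\ G_{m,s^*-1},\ \dots,\ G_{m,\underline s_m},\quad\text{followed by }\{0\}\text{ if }m\text{ is light}.$$
Racing consecutive sets and summing the results measures $u_{c_\ell}-u_{b_m}$, because the block weights cancel exactly. For each integer $t$, take the non-faint pairs with $\hat\mu_{\ell m}\in(2^{-t-1},2^{-t}]$. Regress their vectors $a_{c_\ell}-a_{b_m}$ with accuracy $2^t\eta$, using these chains. Let $\hat y_{\ell m}$ be the estimates.

**Step 5: Output.** Return any $\hat\theta$ whose utilities satisfy (3) and the following constraints.

- **(a)** For $j$ in a heavy level $m$: $|(a_j-a_{b_m})^\top\hat\theta-\hat y_j|\le\eta$.
- **(b)** In a light level $m\le o+H$: each $|a_j^\top\hat\theta-\hat y_j|$ is at most $1$, and the $k_m$ largest sum to at most $\eta/\hat w_m$.
- **(c)** For non-faint pairs: $|(a_{c_\ell}-a_{b_m})^\top\hat\theta-\hat y_{\ell m}|\le\eta/\hat\mu_{\ell m}$.
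- **(d)** For faint pairs: $(a_{c_m}-a_{c_\ell})^\top\hat\theta\le\log(C\eta/2^{\bar s_m})$.

This is a linear feasibility problem of polynomial size.

### 4.2 Sample Complexity

**Theorem 4.1 (Upper bound).** In either model, with probability at least $1-\delta$, the algorithm returns an $\epsilon$-accurate $\hat\theta$ using
$$\tilde O\Big(\frac{dL}{\epsilon^2}+\frac{BL}{\epsilon}+\omega(d+B)L^2\Big)$$
samples. Its running time is polynomial in $N$, $d$ and the number of samples.

**Theorem 4.2 (Lower bound).** Let $\epsilon\le1/16$ and $d\ge16\log(2B)+2$. In the basic model, there is a set of at most $d+2B$ items on which any procedure that is $\epsilon$-accurate with probability $2/3$ needs a budget of
$$\Omega\Big(\frac d{\epsilon^2}+\frac B{\epsilon\log(dB/\epsilon)}\Big)$$
samples. This holds for every $K\ge2$.

**Discussion of Theorems 4.1 and 4.2.** In the basic model $\omega=1$, so the bounds match up to logarithmic factors and contain no exponential term. Outside logarithms, $B$ enters the upper bound only through the number of levels, so it may be replaced by $\min\{B,N\}$. For featureless items, this recovers the $N/\epsilon^2$ rate of Chierichetti et al. (2026), with extra logarithmic factors. For general features, $N$ appears only through $L$. The proofs are in Appendices B.1 and B.3.

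Now give the items known revenues in $[0,1]$. Suppose the assortment of highest expected revenue is unique, and let $\Delta$ be its lead over the second best.

**Corollary 4.3 (Best assortment identification).** In the outside-option model, the best assortment can be identified with probability at least $1-\delta$ from
$$\tilde O\Big(\frac{dL}{\Delta^2}+\frac{BL}{\Delta}+\omega(d+B)L^2\Big)$$
samples, where $\tilde O$ hides powers of $\log(dKB/\Delta)$. The algorithm needs neither $\Delta$ nor $\omega$. Its running time is polynomial in $N$, $d$ and the number of samples.

**Discussion of Corollary 4.3.** Let $\kappa=\min_{S}\min_{i\in S}p(i\mid S,\theta^\star)p(0\mid S,\theta^\star)$. With $B$ made explicit, the bound of Lee and Oh (2026) is
$$\tilde O\Big(d(L+B^2)\Big(\frac1{\Delta^2}+\frac1{\kappa\Delta}\Big)+\frac{d(dL+B^2)}\kappa\Big).$$
It requires integer programming, and their polynomial-time version loses a further factor of up to $O(Ke^B)$ in the gap-dependent terms. Here the only possibly exponential quantity is $\omega\le\min\{1/\kappa,\,1+e^B\}$, and it multiplies no power of $1/\Delta$. The proof is in Appendix B.2.

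Finally, the polynomial bounds in the basic model depend on adaptivity and on being able to leave any outcome out of an offer.

**Proposition 4.4 (Exponential barriers).** Let $B\ge2$ and $F=e^{(B-2)/4}/(12K)$. There are item sets of dimension $O(B)$ for which the following hold.

1. In the basic model, every fixed design has G-value at least $F$ for some $\|\theta^\star\|\le B$.
2. Being $1/10$-accurate with probability $2/3$ requires at least $F$ samples, both for non-adaptive procedures in the basic model and for all procedures in the outside-option model.

The proof is in Appendix B.4.

## 5 Conclusion

After $n$ choices, ignorance of the parameter costs an MNL design about $2B/\log n$ extra dimensions. The same sorting technique gives near-optimal learning of all choice probabilities and a better guarantee for best assortment identification. In the outside-option model, we have not determined the exact dependence on $\omega$ or the analogue of Corollary 3.6.

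## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- Balog, M., Tripuraneni, N., Ghahramani, Z., and Weller, A. Lost relatives of the Gumbel trick. ICML, 2017.
- Chaudhuri, P. and Mykland, P. A. Nonlinear experiments: optimal design and inference based on likelihood. *JASA*, 1993.
- Chen, M., Chen, Y., Sun, W., and Zhang, X. Avoiding exp(R) scaling in RLHF through preference-based exploration. arXiv:2502.00666, 2025.
- Chernoff, H. Locally optimal designs for estimating parameters. *Ann. Math. Statist.*, 1953.
- Chierichetti, F., Giacchini, M., Kumar, R., Lattanzi, S., Panconesi, A., Tani, E., and Tomkins, A. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.
- Jun, K.-S., Jain, L., Mason, B., and Nassif, H. Improved confidence bounds for the linear logistic model and applications to bandits. ICML, 2021.
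- Kane, D. M., Lovett, S., Moran, S., and Zhang, J. Active classification with comparison queries. FOCS, 2017.
- Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- Lee, J. and Oh, M. Optimal design for multinomial logit model with applications to best assortment identification. ICML, 2026. arXiv:2605.25592.
- Lee, J., Yi, S., and Oh, M. Preference-based reinforcement learning beyond pairwise comparisons: benefits of multiple options. NeurIPS, 2025.
- Mukherjee, S., et al. Optimal design for human preference elicitation. NeurIPS, 2024.
- Yang, J. Fully gap-dependent bounds for multinomial logit bandit. AISTATS, 2021.
- Zhao, Y. and Jun, K.-S. Towards optimality in active preference learning. arXiv:2602.01581, 2026.

## A Supplementary Material for Section 3

We use two elementary facts. For $A\succ0$, $X\succeq0$ and injective $P$,
$$X\preceq\operatorname{tr}(A^{-1}X)\,A,\qquad\operatorname{tr}\big((P^\top AP)^{-1}P^\top XP\big)\le\operatorname{tr}(A^{-1}X). \tag{5}$$
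The second follows from $P(P^\top AP)^{-1}P^\top\preceq A^{-1}$.

### A.1 Proof of Proposition 3.3

**Correctness.** By Hoeffding's inequality, w.h.p. *above* implies $u_i>u_c+1$, *below* implies $u_i<u_c-1$, and *near* implies $|u_i-u_c|\le2$. A new anchor has been compared with each of its neighbors. Hence the anchors stay sorted and $1$-separated.

The races in a stage are fresh, so Lemma 3.2(2) applies to all differences $a_i-a_c$. Every assignment therefore has $|u_i-u_c|\le5/2+1/2=3$.

**Number of stages.** Call $i$ *covered* if some anchor $c$ has $|u_i-u_c|\le2$ and $\|a_i-a_c\|_{V^{-1}}\le1$. A covered outcome stays covered and is assigned at the end of the stage. Drawing an uncovered outcome adds an anchor or a member of $E$. This happens at most $m/8$ times in the whole run.

Within a stage, let $X_t=1$ if draw $t$ is uncovered or if at least half of $Q$ is already covered, and let $X_t=0$ otherwise. Given the past, $X_t=1$ with probability at least $1/2$. Call the stage *lucky* if $\sum_tX_t>m/8$. By Azuma's inequality, each stage is lucky with conditional probability at least $1/2$.

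In a lucky stage, uncovered draws cannot account for all the ones. So half of $Q$ becomes covered and is removed. W.h.p., $C\bar L$ stages contain more than $\log_2N$ lucky ones, which empties $Q$.

**Cost.** An offered pair receives the choice with probability at least $1/\omega$. Thus a comparison, or a race of a near pair, costs $O(\omega\bar L)$ samples w.h.p. Each stage costs $\tilde O(\omega(d+B)L)$. ∎

### A.2 Proof of Theorem 3.4

**Warm-up.** By Chernoff's bound, w.h.p. long gaps are at least $\gamma+6$ and short gaps are at most $\gamma+8$. For $s\in[k]$, let $i_s$ be the lowest item of $\mathcal C_{s-1}$ and $j_s$ the highest item of $\mathcal C_s$. By (3),
$$\gamma_s:=u_{i_s}-u_{j_s}\ge\gamma,\qquad\text{so}\qquad k\le2B/\gamma\le B.$$

Any sum of consecutive short gaps has $(2\Lambda,r)$-regular noise. By the tail bound (8) in Appendix C, its error is at most $\eta$ w.h.p. Hence every $\hat u_i$ has error at most $2\eta$.

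By Lemmas 3.1 and 3.2, the regression in Step 1 costs $\tilde O(dL/\epsilon^2)$ and Step 2 costs $\tilde O(B^2e^\gamma L/\epsilon^2)$. Adding Proposition 3.3 gives the sample bound.

**The exact lift.** Define the counterpart of (4) at the true utilities:
$$J(S)=I(S')\oplus e^{\gamma_{s+1}}\frac{W(S'')}{W(S')}e_{s+1}e_{s+1}^\top .$$
Define $P:\mathbb R^d\to\mathcal U\oplus\mathbb R^k$ by $Pv=(\Pi_{\mathcal U}v,y)$, where $\Pi_{\mathcal U}$ is the orthogonal projection and
$$y_s=e^{-\gamma_s/2}(x_{j_s}-x_{i_s}),\qquad x_i=a_i^\top v.$$
If $Pv=0$, then all $x_i$ are equal and $v=0$. So $P$ is injective. Write $J_S(v)=(Pv)^\top J(S)Pv$.

**Lemma A.1 (Decoupling).** Let $\psi=e^{-\gamma/2}$ and suppose $K\psi\le1/10$. For all $v$ and $S$,
$$|v^\top I(S)v-J_S(v)|\le11K\psi\,\max_TJ_T(v).$$

*Proof.* For $v\ne0$, scale so that the maximum is $1$. Taking $T=\{i_s,j_s\}$ gives $|y_s|\le1$. Taking a pair inside one cluster and using (1) gives $|x_i-x_j|\le2e^{|u_i-u_j|/2}$.

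Let $j$ lie $q\ge1$ clusters below $i$, and put $t=u_i-u_j$. Walk from $i$ to $j$ through the items $i_s,j_s$ of the gaps between them. This path has $2q+1$ steps, whose utility drops are nonnegative and sum to $t$. A step with drop $t'$ changes $x$ by at most $2e^{t'/2}$. Note also that $w_iw_je^t=w_i^2$.

*Case $q=1$, across gap $s$.* The two steps inside clusters have drops at most $t-\gamma$. Hence $|x_j-x_i-e^{\gamma_s/2}y_s|\le4\psi e^{t/2}$. Since $e^{\gamma_s/2}|y_s|\le e^{t/2}$,
$$w_iw_j\big|(x_i-x_j)^2-e^{\gamma_s}y_s^2\big|\le(8\psi+16\psi^2)w_i^2\le10\psi w_i^2 .$$

*Case $q\ge2$.* Every step has drop at most $t-(q-1)\gamma$. Hence $|x_i-x_j|\le2(2q+1)\psi^{q-1}e^{t/2}\le10\psi e^{t/2}$, and
$$w_iw_j(x_i-x_j)^2\le10\psi w_i^2 .$$

In particular, every pair of items satisfies $w_iw_j(x_i-x_j)^2\le4\max\{w_i,w_j\}^2$.

Now divide the sum in (1) by $W(S')^2$ in place of $W(S)^2$, and split it into three parts.

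- Pairs inside $S'$ give exactly the first block of $J_S(v)$.
- Pairs with one member in $S'$ give the second block, with error at most $10K\psi\sum_{i\in S'}w_i^2/W(S')^2\le10K\psi$.
- Items outside $S'$ have weight at most $\psi^2W(S')$, so the remaining pairs give at most $2K^2\psi^4$.

Finally, $W(S')^2/W(S)^2\in[1-2K\psi^2,1]$ and $J_S(v)\le1$. The total error is at most $10K\psi+2K^2\psi^4+2K\psi^2\le11K\psi$. ∎

**The G-value.** Inside a cluster, estimated and true choice probabilities agree within a factor $e^{4\eta}$. Since $\operatorname{Var}X=\min_c\mathbb E(X-c)^2$, the same holds for $\hat I(S')$ and $I(S')$ in the semidefinite order.

The second blocks of $\hat J$ and $J$ also agree within $e^{4\eta}$, up to a positive factor that depends only on the coordinate. Rescaling a coordinate does not change the trace in (2). This is why the long gaps need not be known. With $\bar J=\mathbb E_{\hat\pi}J$, we obtain
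$$\max_S\operatorname{tr}(\bar J^{-1}J(S))\le g_0:=e^{8\eta}(1+\eta)(d+k).$$

Put $A=P^\top\bar JP$ and $\rho=11K\psi$. By (5), $\max_TJ_T(v)\le g_0\,v^\top Av$. The condition on $\gamma$ gives $K\psi\le1/10$, so Lemma A.1 yields
$$M(\hat\pi)\succeq(1-\rho g_0)A,\qquad I(S)\preceq P^\top J(S)P+\rho g_0A .$$
The same condition gives $\rho d\le\rho g_0\le0.11\epsilon$. Using (5) again,
$$g_{\theta^\star}(\hat\pi)\le g_0\,\frac{1+\rho d}{1-\rho g_0}\le(1+\epsilon)(d+k).\qquad∎$$

### A.3 Proofs of Theorem 3.5 and Corollary 3.6

For every $m$, there are $m$ unit vectors in dimension $\lceil16\log(2m)\rceil$ whose pairwise inner products lie in $[-1/2,1/2]$. Normalized random sign vectors work, by Hoeffding's inequality and a union bound.

**Construction.** Fix an even $k$ and $\gamma\ge\log2$. Set
$$h=4\log(d+k),\qquad B_0=h+\tfrac12(k+1)(\gamma+h),\qquad\beta=\sqrt{h/B_0},\qquad\beta'=\sqrt{1-\beta^2}.$$
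Take $k/2$ vectors $z_s$ as above, and identify their span with $\mathbb R^{d'}$. Then $d'\le16\log k+1$, so $d'':=d-1-d'\ge0$.

For $0\le i\le k$, put $y_i=0$ if $i$ is even and $y_i=z_{(i+1)/2}$ if $i$ is odd. The unit vectors $\phi_i=y_i-y_{i-1}$, $i\in[k]$, satisfy $\langle\phi_i,\phi_j\rangle\le1/2$ for $i\ne j$.

There is one item of each rank $i\in\{0,\dots,k\}$, and there are $d''$ items of rank $-1$. Their features in $\mathbb R\oplus\mathbb R^{d'}\oplus\mathbb R^{d''}$ are, respectively,
$$\Big(\beta'\big(1-\tfrac{2(i+1)}{k+1}\big),\ \beta y_i,\ 0\Big)\qquad\text{and}\qquad(\beta',\,0,\,\beta e_m),\quad m\in[d''].$$
These have norm at most $1$, and their differences span $\mathbb R^d$.

For $j\in[k]$, let $\theta^j=B_0(\beta',\beta\phi_j,0)$, which has norm $B_0$. Under $\theta^j$, the utility drop from rank $i-1$ to rank $i$ is $t_i=\gamma+h-h\langle\phi_i,\phi_j\rangle$, where $\phi_0=0$. Thus
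$$t_j=\gamma,\qquad t_i\ge\gamma+h/2\quad(i\ne j). \tag{6}$$

Say that $S$ has *type $i$* if its smallest rank is $i-1$. Let $\mathbb P_\infty$ be the law under which the choice is uniform among the offered items of smallest rank. It does not depend on $j$. For an offer of type $i$,
$$\text{the choice laws under }\theta^j\text{ and }\mathbb P_\infty\text{ are within total variation }2e^{-t_i}. \tag{7}$$

**Proof of Theorem 3.5.** Take $\gamma=\log(10n/\delta)$. Then $B_0\le(k+1)(\gamma+2h)/2\le B$.

By (7), the law of the whole run under $\theta^j$ is within $2ne^{-\gamma}\le\delta$ of $\mathbb P_\infty$. So for each $j$, the event $g_{\theta^j}(\hat\pi)\le G$ has $\mathbb P_\infty$-probability at least $1-2\delta$. By averaging, some single design $\pi$ satisfies $g_{\theta^j}(\pi)\le G$ for at least $(1-2\delta)k$ indices $j$. Let $\pi_i$ be its mass on type $i$, and fix such a $j$.

First restrict all information matrices to the last $d''$ coordinates. The restricted traces in (5) are at most $G$, vanish unless $S$ has type $0$, and average to $d''$ under $\pi$. Hence $\pi_0\ge d''/G$.

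Next take $v=(0,\phi_j/\beta,0)$. The values $x=a^\top v$ depend only on rank, lie in $[-1,1]$, and change by at most $1$ between consecutive ranks. For $S$ of type $i$,
$$v^\top I(S)v\le\sum_{m\ge i}e^{u_m-u_{i-1}}(x_m-x_{i-1})^2\le e^{-t_i}(1+8e^{-\gamma}).$$
By (6), this gives $v^\top M(\pi)v\le e^{-\gamma}(1+8e^{-\gamma})(\pi_j+e^{-h/2})$.

The pair of ranks $j-1$ and $j$ has information $e^{-\gamma}/(1+e^{-\gamma})^2$ in direction $v$. Since $I(S)\preceq G\,M(\pi)$ by (5),
$$\pi_j+e^{-h/2}\ge\frac{1-10e^{-\gamma}}G\ge\frac{1-\delta}G.$$
Sum over the good indices, add the bound on $\pi_0$, and use $ke^{-h/2}\le1/(d+k)$:
$$G\Big(1+\frac1{d+k}\Big)\ge d''+(1-3\delta)k.$$
The right side is at most $d+k$, so $G\ge d''+(1-3\delta)k-1$. Finally, $d''\ge d-16\log k-2$. ∎

**Proof of Corollary 3.6.** For the upper bound, apply Theorem 3.4 with $\epsilon=1/(d+B)$ and $\gamma=\log n-C\log(dKBL)$, and abort if the budget is exceeded. This gives $G_n\le d+2B/\gamma+1$.

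For the lower bound, we may replace $\delta$ by $\max\{\delta,1/\log n\}$, which can only decrease $G_n$. Theorem 3.5 then applies with $k=(2-o(1))B/\log n\to\infty$. ∎

## B Supplementary Material for Section 4

### B.1 Proof of Theorem 4.1

The definitions in Step 1 give two facts. First, every outcome set $T$ satisfies $|T\cap\mathcal L_m|\le2^{\bar s_m+2}$. Second, for light $m\le o+H$,
$$k_m\bar w_m\le2,\qquad k_m\bar w_m\asymp\min\{1,2^{\bar s_m}\bar w_m\}.$$
Also, when the outside option is present, heavy anchors have weight at least $1$.

**Step 1: Screening is correct.** Fix a pair $(\ell,m)$. Put $\rho_s=2^s\bar w_m/\bar w_\ell$ and $\mu_{\ell m}=\min\{1,\rho_{\bar s_m}\}$. Let $q_s$ be the population version of $\hat q_s$. By (3), $q_s\asymp\min\{\rho_s,1/\rho_s\}$. Since $\rho_{\underline s_m}\le2$ and $\rho_s$ doubles with $s$, we have $\max_sq_s\asymp\mu_{\ell m}$.

By Chernoff's bound, $|\hat q_s-q_s|\le q_s/2+\eta/4$ w.h.p. For a faint pair, this gives $\mu_{\ell m}\le C\eta<1$, so $\theta^\star$ satisfies (d). For any other pair, it gives $q_{s^*}\asymp\hat\mu_{\ell m}\asymp\mu_{\ell m}$. Screening costs $\tilde O(BL/\epsilon)$ samples.

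**Step 2: The regressions are accurate and cheap.**

*Heavy levels.* Both sides of each race have probability $\gtrsim1$. By Lemmas 3.1 and 3.2, $\theta^\star$ satisfies (a), at cost $\tilde O(dL/\epsilon^2)$.

*Light levels.* Write $k=k_m$ and $\bar w=\bar w_m$. Estimating $\hat w_m$ costs $O(\omega\bar L)$. By Lemma 3.2(3), any $k$ items have $\sum\|a_j\|_{V^{-1}}^2\le2\min\{k,d\}$. By Cauchy–Schwarz, their errors sum to at most $\alpha\sqrt{2k\min\{k,d\}}\le\eta/\hat w_m$. Each error is at most $\alpha\le1$. So $\theta^\star$ satisfies (b).

Since $\alpha\ge\eta/2$, there are $\tilde O(\max\{1,d/k\})$ races. In each, every item has probability $\gtrsim\bar w$ and outcome $0$ has probability $\gtrsim1$. One race therefore costs $O(r/\bar w+kr)=O(r/\bar w)$. The level costs
$$\tilde O\Big(\max\Big\{1,\frac dk\Big\}\frac L{\bar w}\Big(1+\frac{\bar w^2k\min\{k,d\}}{\eta^2}\Big)\Big)=\tilde O\Big(\omega dL+\frac{dL}{\epsilon^2}\Big).$$
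At most $H$ light levels are treated.

*Chains.* Both sides of every link have probability $\gtrsim\mu_{\ell m}$:

- For the first link, this is $q_{s^*}\asymp\mu_{\ell m}$.
- Consecutive blocks have comparable weights. When the outside option is present, these weights are $\gtrsim1$. For light levels, this holds because $2^s\hat w_m>1$ for $s>\underline s_m$.
- For the last link of a light level, outcome $0$ has probability $\gtrsim1$ and the block has probability $\asymp k_m\bar w_m\gtrsim\mu_{\ell m}$.

A chain has $O(\log K)$ links, and $2^t\eta\le\eta/\hat\mu_{\ell m}\le1$. So $\theta^\star$ satisfies (c). Class $t$ costs $\tilde O\big(d\,2^tL/(2^t\eta)^2\big)$, and these costs sum to $\tilde O(dL/\epsilon^2)$.

Thus the final program is feasible. Adding Proposition 3.3 gives the sample bound.

**Step 3: Every feasible point is $\epsilon$-accurate.** Fix an outcome set $T$, and let $p_j$ be its true choice probabilities. Let $\ell$ be the first level that $T$ meets. This level is heavy. For any $\theta$ satisfying (3), the probability of $T\cap\mathcal L_m$ is at most
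$$4e^6\,2^{\bar s_m}\exp\big((a_{c_m}-a_{c_\ell})^\top\theta\big),$$
and the levels beyond $\ell+H$ have total probability at most $Ke^{6-H}\le\eta$.

Let $T_2$ contain the outcomes of $T$ that lie beyond level $\ell+H$ or in a level $m$ with $(\ell,m)$ faint. By (d), $T_2$ has probability $O(H\eta)$ under both $\theta^\star$ and $\hat\theta$. Let $T_1=T\setminus T_2$.

Put $v=\hat\theta-\theta^\star$. For $j\in T_1\cap\mathcal L_m$, write
$$f_j:=(a_j-a_{c_\ell})^\top v=\underbrace{(a_j-a_{b_m})^\top v}_{f_j'}+\underbrace{(a_{b_m}-a_{c_\ell})^\top v}_{f_m''}.$$
Both parameters are feasible, so $|f_j|\le4$. We bound the contribution of level $m$ to $\sum_jp_j|f_j|$.

- We have $f_\ell''=0$. For $m>\ell$, we have $|f_m''|\lesssim\eta/\mu_{\ell m}$, while the level has probability $\lesssim\mu_{\ell m}$.
- If $m$ is heavy, then $|f_j'|\le2\eta$.
- If $m$ is light, then $p_j\lesssim\bar w_m$ and the level has probability $\lesssim k_m\bar w_m$. So $\sum_jp_j|f_j'|$ is at most $C\bar w_m$ times the sum of the $k_m$ largest $|f_j'|$. By (b), this is $O(\eta)$.

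Hence $\sum_{j\in T_1}p_j|f_j|\lesssim H\eta$.

Let $q$ be the true law conditioned on $T_1$. The estimated law conditioned on $T_1$ is proportional to $q_je^{f_j}$. Their total variation distance is at most $\sum_jq_j|e^{f_j}-1|\lesssim H\eta$. Restoring $T_2$ adds $O(H\eta)$. The total is at most $\epsilon$ when $C_1$ is large. ∎

### B.2 Proof of Corollary 4.3

For $t=1,2,\dots$, apply Theorem 4.1 with $\epsilon_t=2^{-t}$ and failure probability $\delta/(2t^2)$. With probability at least $1-\delta$, every run estimates all expected revenues within its $\epsilon_t$.

Stop when the best assortment under $\hat\theta$ leads all others by more than $2\epsilon_t$. That assortment is then optimal, and the rule fires once $\epsilon_t<\Delta/4$. Summing the costs gives the bound.

The best and second-best assortments under $\hat\theta$ can be found in polynomial time. The second best requires at most $N$ assortment problems, each forcing one item in or out (Lee and Oh, 2026, Section 4.1). ∎

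### B.3 Proof of Theorem 4.2

It suffices to prove each term on its own instance.

**The term $d/\epsilon^2$.** Take features $0,e_1,\dots,e_d$ and parameters $\theta^j=te_j$ with $t=10\epsilon$. Item $j$ beats the zero-feature item with probability more than $1/2+2\epsilon$, and every other item does so with probability $1/2$. An $\epsilon$-accurate output therefore identifies $j$.

For an offer $S$, the Kullback–Leibler divergence from $\theta=0$ to $\theta^j$ is zero if $j\notin S$. Otherwise it equals
$$\log\Big(1+\frac{e^t-1}{|S|}\Big)-\frac t{|S|}\le\frac{t^2}{|S|}.$$
Its sum over $j$ is at most $t^2$. By the chain rule and Pinsker's inequality, the average success probability is at most $1/d+\sqrt{nt^2/(2d)}$. Thus $n\gtrsim d/\epsilon^2$.

**The term in $B$.** Use the construction of Appendix A.3 with $e^{-\gamma}=8\epsilon$. Take the largest even $k\ge2$ with $B_0\le B$, so that $k\asymp B/\log(dB/\epsilon)$. If there is no such $k$, the first term already dominates.

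Under $\theta^j$, rank $j$ beats rank $j-1$ with probability more than $5\epsilon$. For $i\ne j$, rank $i$ beats rank $i-1$ with probability at most $\epsilon$. An $\epsilon$-accurate output again identifies $j$.

By (6) and (7), an offer of type $i$ can be coupled with $\mathbb P_\infty$ except with probability $16\epsilon(\mathbf 1\{i=j\}+1/k)$. Sum this along the run under $\mathbb P_\infty$ and average over $j$. The average success probability is at most $1/k+32n\epsilon/k$. Hence $n\ge k/(192\epsilon)$. ∎

### B.4 Proof of Proposition 4.4

Put $B'=B-2$ and $m=\lceil e^{B'/4}\rceil$. Take $z_1,\dots,z_m$ as in Appendix A.3. Let $a_i=(1,z_i)/\sqrt2$ and $a_0=0$, where $0$ is an ordinary item in the basic model. Restrict to the span of the features if necessary. For $j\in[m]$ and $b\in\{0,1\}$, set
$$\theta^{j,b}=\tfrac{B'}{\sqrt2}(-1,z_j)-b(\sqrt2,0).$$
Then $\|\theta^{j,b}\|\le B$, $u_j=-b$, and $u_i\le-B'/4$ for $i\notin\{0,j\}$. When $0$ is available, it loses with probability at most
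$$\chi_j(S):=\mathbf 1\{j\in S\}+Ke^{-B'/4}.$$
For every $S$, the average of $\chi_j(S)$ over $j$ is at most $2Ke^{-B'/4}$.

**Part 1.** Take $v=(\sqrt2,0)$, so that $a_i^\top v=\mathbf 1\{i\ne0\}$. Under $\theta^{j,0}$, we have $v^\top I(S)v\le\chi_j(S)$. So some $j$ has $v^\top M(\pi)v\le2Ke^{-B'/4}$. The pair $\{0,j\}$ has information $1/4$ in direction $v$, and (5) gives the claim.

**Part 2.** Let $\mathbb P^j$ be the law that returns $0$ whenever $0$ is available and otherwise follows $\theta^{j,b}$. This law does not depend on $b$. In both stated cases, the distribution of the offers under $\mathbb P^j$ does not depend on $j$.

By coupling and averaging, there is a $j$ for which the runs under $\theta^{j,0}$ and $\theta^{j,1}$ are both within total variation $2nKe^{-B'/4}$ of $\mathbb P^j$.

Item $j$ beats $0$ with probability $1/2$ under one parameter and $1/(1+e)$ under the other. These differ by more than $1/5$, so a $1/10$-accurate output identifies $b$. Therefore $4nKe^{-B'/4}\ge1/3$. ∎

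## C Technical Lemmas

**Proof of Lemma 3.1.** The offers form a unit-rate Poisson process. By thinning, the choices of the sets $A_s$ form independent Poisson processes with rates $p(A_s)\propto W(A_s)$. Therefore
$$Y_s-Y_{s'}=\log\frac{W(A_s)}{W(A_{s'})}+\bar\zeta_{s'}-\bar\zeta_s .$$
Here $\bar\zeta_s$ is an average of $r_s$ copies of $\zeta=\log X-\mathbb E\log X$, with $X\sim\mathrm{Exp}(1)$, and all copies are independent.

We have $\mathbb EX^t=\Gamma(1+t)$ and $(\log\Gamma)''\le\pi^2/2$ on $[1/2,\infty)$. Hence $\log\mathbb Ee^{t\zeta}\le3t^2$ for $|t|\le1/2$.

In parts 1 and 2, $x^\top\xi$ is a linear combination of independent copies of $\zeta$, with coefficients at most $\|x\|/r$ in absolute value. In part 1, their squares sum to at most $\nu\|x\|^2/r$. In part 2, they sum to
$$\frac{\|x\|^2}r+\frac{(\sum_jx_j)^2}{kr}\le\frac{2\|x\|^2}r.$$
This proves regularity. Part 3 is Chernoff's bound for the number of choices from each $A_s$. ∎

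**Proof of Lemma 3.2.** Each addition multiplies $\det V$ by more than $1+\tau$. By the AM–GM inequality,
$$(1+\tau)^{|E|}\le\Big(1+\frac{4|E|}{d\lambda}\Big)^d,$$
which gives part 1.

For a $(\nu,r)$-regular $\xi$ and a unit vector $x$, apply Markov's inequality to $e^{\pm sx^\top\xi}$ with $s=\alpha r/(12\nu)$. This yields
$$\mathbb P\big(|x^\top\xi|>\alpha/2\big)\le2\exp\big(-\alpha^2r/(48\nu)\big). \tag{8}$$
Now write
$$z^\top(\tilde\theta-\theta^\star)=\sum_{e\in E}(z^\top V^{-1}z_e)\,\xi_e-\lambda z^\top V^{-1}\theta^\star .$$
The coefficient vector of $\xi$ has norm at most $\|z\|_{V^{-1}}$. The last term is at most $\sqrt\lambda B\|z\|_{V^{-1}}=\frac\alpha2\|z\|_{V^{-1}}$ in absolute value. Together with (8), this gives part 2.

For $e\in E$, we have $V\succeq z_ez_e^\top$, so $\|z_e\|_{V^{-1}}\le1$. Also, $\sum_{e\in E}\|z_e\|^2_{V^{-1}}\le d$. Once the process stops, every other index has $\|z_e\|^2_{V^{-1}}\le\tau$. This gives part 3. ∎
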